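# Exact Certification via Sums of AM/GM Exponentials in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a numeric-symbolic algorithm that writes any rational signomial in the interior of the SAGE cone exactly as a sum of rational AM/GM exponentials. For $t$ terms and $n$ variables it takes $\tilde O((nt)^{5/2}L)$ expected arithmetic operations, where $L$ measures the bit sizes of the data and of the distance to the boundary of the cone. The bound of Magron, Seidler and de Wolff is of order $t^7L$. The boolean running time is $\tilde O((nt)^{5/2}L^2)$, and the output entries have $O(L)$ bits.

We also show that this output size is optimal in the worst case. Already for two variables, it can be exponential in $t$ although the degree and the coefficient bit size are polynomial in $t$.

## 1. Introduction

A floating-point computation suggesting that a polynomial is nonnegative is not a proof. A proof requires a certificate that can be checked exactly. For sums of squares (SOS), Peyrl and Parrilo [PP] obtain one by rounding a numerical solution and projecting it onto the linear constraints.

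For sparse inputs, two other families of certificates are available: *sums of nonnegative circuit polynomials* (SONC) [IW] and *sums of arithmetic-geometric-mean exponentials* (SAGE) [CS]. They certify the same polynomials, and the summands can be chosen without cancellation [MCW]. Finding a SAGE decomposition with $t$ terms is a convex problem with up to $\Theta(t^2)$ exponential cone constraints.

Magron, Seidler and de Wolff [MSW] adapted rounding and projection to this setting. Let the input have coefficient bit size $\tau$ and lie inside the cone, at distance at least $2^{-\tau_{\rm sage}}$ from the boundary. Their main theorem bounds the cost of an exact decomposition by
$$O\big((\tau_{\rm sage}+\tau+t\log t)\,t^7\log t\big)$$
arithmetic operations. They ask for a boolean analysis and for a better understanding of $\tau_{\rm sage}$.

Magron and Wang [MW] later analyzed a rounding-projection scheme based on second-order cones, which works with a selected family of circuits. Papp [Pa] generates optimal circuits numerically. Lee, Papp and Varga [LPV] recover exact certificates, including SAGE certificates, from nearly central dual points. With the standard barrier, such interior-point methods have a bound of order $t$ iterations per bit of accuracy, and each iteration visits all constraints. General convex solvers give bounds of order at least $t^{2\omega}$ [LSZ] or $t^3$ [JLSW] per bit, where $\omega$ is the matrix multiplication exponent. We know of no earlier bound below $t^3$ per bit, even for fixed $n\ge2$.

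**Contributions.** Let $d$ be the degree and $L\approx\tau_{\rm sage}+\tau+\log t+n\log(nd)$. Our main result, Theorem 4.5, computes an exact decomposition within

- $\tilde O((nt)^{5/2}L)$ expected arithmetic operations, or
- $\tilde O(n^{3/2}t^{\omega+1/2}L)$ arithmetic operations deterministically.

All operands have $\tilde O(L)$ bits, which gives boolean bounds. For fixed $n$, the explicit dependence on $t$ drops from $t^8$ to $t^{2.5}$, and to $t^{2.88}$ deterministically. For arbitrary $n$, the cost is at most $\tilde O(t^{4.38}L)$.

Theorem 5.1 gives bivariate inputs of polynomial size with $\tau_{\rm sage}=2^{\Theta(t)}$, all of whose rational decompositions need $\Omega(\tau_{\rm sage})$ bits. So no polynomial boolean bound can omit $\tau_{\rm sage}$.

We build on ideas from linear programming. Weighted path following, with its mixed norm and exponential potential, is due to Lee and Sidford [LS1]; see [SZ] for a recent semidefinite analogue. Our regularized weights follow [BLSS], and the maintenance of sampled matrices follows [LS2]. As in [LPV], we read the certificate off a dual point. The ingredient specific to SAGE is Lemma 3.1, which controls the nonlinear terms that have no counterpart in linear programming.

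## 2. Preliminaries

The bit size of a reduced fraction is the larger of the binary lengths of its numerator and denominator. We write $\asymp$ for equality up to absolute constant factors, and $\tilde O$ hides powers of $\log t$ and $\log L$. We fix $\omega\in(2,2.38]$ such that $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations. Comparisons and truncations count as arithmetic operations. For $w>0$, put $\|h\|_w^2=\sum_e w_eh_e^2$.

### 2.1. SAGE Signomials

A *signomial* is a finite sum $f=\sum_\gamma f_\gamma\exp(\gamma\cdot x)$, here with $\gamma\in\mathbb N^n$. It is *AGE* if it is nonnegative on $\mathbb R^n$ and has at most one negative coefficient. A *SAGE decomposition* of $f$ is a sum of AGE signomials on the support of $f$, one for each exponent, each negative at most at its own exponent.

For a fixed support, the signomials admitting such a decomposition form a closed convex cone $C_{\rm SAGE}$. The description of its dual cone in [CS] can be stated as
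$$f\in C_{\rm SAGE}\iff \sum_\gamma f_\gamma\exp\psi(\gamma)\ge0\ \text{ for all convex }\psi:\mathbb R^n\to\mathbb R. \tag{1}$$

From now on
$$f=\sum_{i=1}^p a_i\exp(\alpha_i\cdot x)-\sum_{j=1}^q b_j\exp(\beta_j\cdot x),\qquad t=p+q,\quad \gamma_{ij}=\alpha_i-\beta_j,$$
lies in the interior of $C_{\rm SAGE}$. It has degree $d$, and the $a_i,b_j$ are positive rationals of bit size at most $\tau$. We ignore the trivial case $q=0$. After deleting coordinates that are affine functions of the others on the support, we have $n<t$.

Let $\tau_{\rm sage}(f)\in\mathbb N$ be minimal such that $f$ has distance at least $2^{-\tau_{\rm sage}(f)}$ from the boundary. Set
$$L(f)=\tau_{\rm sage}(f)+\tau+\lceil\log_2t+n\log_2(2nd)\rceil ,$$
and let $L\ge L(f)$ be an integer. All minors of the matrix with columns $\gamma_{ij}$ are at most $2^L$ in absolute value.

We look for $c,\nu\in\mathbb Q_{\ge0}^{p\times q}$ such that, for all $i$ and $j$,
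$$\sum_jc_{ij}\le a_i,\qquad \sum_i\nu_{ij}\gamma_{ij}=0,\qquad \sum_i\nu_{ij}\Big(\log\frac{\nu_{ij}}{c_{ij}}-1\Big)\le-b_j. \tag{CERT}$$
By [CS, Lemma 2.2], each $\sum_ic_{ij}\exp(\alpha_i\cdot x)-b_j\exp(\beta_j\cdot x)$ is then AGE. Together with the leftover monomials, these form a SAGE decomposition of $f$.

Our iterates are dual points $\zeta=(v,u,z)\in\mathbb R_{>0}^p\times\mathbb R_{>0}^q\times(\mathbb R^n)^q$, of dimension $r=p+(n+1)q=O(nt)$. Put
$$\xi_j=\frac{z_j}{u_j},\quad g_{ij}=\log\frac{v_i}{u_j}-\gamma_{ij}\cdot\xi_j,\quad s_{ij}=u_jg_{ij},\quad \ell(\zeta)=\sum_ia_iv_i-\sum_jb_ju_j .$$
The slacks $s_{ij}$ are concave in $\zeta$.

**Lemma 2.1.** *If all $s_{ij}\ge0$, then $\ell(\zeta)\ge2^{-L}(\sum_iv_i+\sum_ju_j)$.*

*Proof.* The convex function $\psi(\gamma)=\max_j(\log u_j+(\gamma-\beta_j)\cdot\xi_j)$ satisfies $\psi(\alpha_i)\le\log v_i$ and $\psi(\beta_j)\ge\log u_j$. Lowering every coefficient of $f$ by $2^{-L}$ preserves the signs and membership in $C_{\rm SAGE}$. Apply (1) to the lowered signomial. ∎

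### 2.2. Leverage Scores and Sampling

Let $H=C^\top C$ be positive definite. The diagonal entries $\sigma_e$ of the projection $CH^{-1}C^\top$ are the *leverage scores* of the rows $C_e$. They sum to the order of $H$, and $C_e^\top C_e\preceq\sigma_eH$. We use two concentration results.

- **[Tr]** Let independent positive semidefinite $r\times r$ matrices have expected sum $K\succ0$, and let each be deterministic or $\preceq K/\Lambda$. Then their sum lies between $K/2$ and $2K$, except with probability $2r\exp(-\Lambda/8)$.
- **[Ac]** For a fixed vector $y$ and $0<\epsilon<1$, the mean of $(\chi\cdot y)^2$ over $N$ random sign vectors $\chi$ is $(1\pm\epsilon)\|y\|_2^2$, except with probability $2\exp(-\Omega(\epsilon^2N))$.

## 3. Exact Decompositions via Weighted Centers

We choose large absolute integers $c_0,c_1,c_2,c_3$, in this order, and set
$$\delta=1/\lceil c_0\log_2t\rceil,\qquad\Gamma=\delta^{-10},\qquad R=2^{c_2L}.$$
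The constants in the estimates of Lemmas 3.1, 3.2 and 4.2 do not depend on these choices. Hence $\delta$ may be assumed small compared with them.

### 3.1. Balanced Centers

Let
$$B(\zeta)=-\sum_i\log\big(v_i(2-v_i)\big)-\sum_j\sum_{l=1}^n\log\big((1-u_j)(Ru_j-z_{jl})(Ru_j+z_{jl})\big).$$
This is the logarithmic barrier of $O(r)$ linear slacks. Its minimizer $\zeta^0$ has $v_i=1$, $u_j=2/3$ and $z_j=0$, so $s_{ij}(\zeta^0)>0$.

Let $E=[p]\times[q]\times\{1,2\}$, so that $|E|\le t^2$. For $e=(i,j,\kappa)$ we write $\kappa_e=\kappa$, $s_e=s_{ij}$, and similarly for other quantities. A *state* is a triple $\mu\in\mathbb R^E_{>0}$, $\theta>0$, $\Theta\ge\Gamma$. Its *center* is the minimizer of
$$F(\zeta)=\theta\,\ell(\zeta)+\Theta B(\zeta)+\sum_{e\in E}\mu_es_e^{-\kappa_e}$$
on the bounded convex set where all slacks are positive. The center exists, is unique and depends smoothly on the state. We call $w_e=\mu_es_e^{-\kappa_e}$ the *weights*.

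We describe a direction $\Delta=(\Delta v,\Delta u,\Delta z)$ at $\zeta$ by the *scaled coordinates*
$$V_i=\Delta v_i/v_i,\qquad U_j=\Delta u_j/u_j,\qquad X_j=(\Delta z_j-z_jU_j)/u_j .$$
Put $G_{ij}=V_i-U_j$ and $A_{ij}=G_{ij}-\gamma_{ij}\cdot X_j$. Differentiation gives
$$\nabla g_e[\Delta]=A_e,\qquad S_e:=\nabla\log s_e[\Delta]=A_e/g_e+U_e,\qquad\nabla^2s_e[\Delta,\Delta]=-u_eG_e^2 .$$
The *local norm* is therefore
$$\|\Delta\|^2:=\nabla^2F[\Delta,\Delta]=\sum_e\kappa_ew_e\Big((\kappa_e+1)S_e^2+\frac{G_e^2}{g_e}\Big)+\Theta\nabla^2B[\Delta,\Delta]. \tag{2}$$

The slacks $Ru_j\pm z_{jl}$ have logarithmic derivatives $U_j\pm X_{jl}/(R\pm\xi_{jl})$, and $U_j$ is a convex combination of these two. Hence
$$\nabla^2B[\Delta,\Delta]\asymp Q_0:=\sum_i\frac{V_i^2}{(2-v_i)^2}+\sum_j\frac{nU_j^2}{(1-u_j)^2}+\sum_{j,l}\frac{X_{jl}^2}{(R-|\xi_{jl}|)^2}.$$

Let $m_e\in\mathbb Z^r$ be the coefficient vector of $G_e$ if $\kappa_e=1$, and of $A_e$ if $\kappa_e=2$. These vectors do not depend on $\zeta$. With $D_e=w_e^{1-\delta}g_e^{-\kappa_e}$, define in scaled coordinates
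$$Q=\sum_ew_e\Big(\frac{A_e^2}{g_e^2}+\frac{G_e^2}{g_e}\Big)+\Theta Q_0,\qquad H=\sum_eD_em_em_e^\top+\Theta\,{\rm diag}(I_V,\,nI_U,\,R^{-2}I_X).$$
We identify quadratic forms with their matrices. Write $H=C^\top C$, where $C$ consists of the rows $\sqrt{D_e}\,m_e^\top$ and $r$ multiples of unit vectors. Let
$$\sigma_e=D_em_e^\top H^{-1}m_e,\qquad\rho_e=\log\frac{w_e}{\sigma_e+1/t}.$$
A state is *balanced* if $\|\rho\|_\infty\le\delta^2$ at its center. In that case $1/(2t)\le w_e\le4$, $w_e^{\pm\delta}\le2$ and $\sum_ew_e=O(r)$.

The weights attached to a single $j$ may add up to about $p$, so the terms $U_e$ in $S_e$ cannot be charged to $B$ alone. The next lemma shows that they are nevertheless negligible.

**Lemma 3.1.** *At a balanced center, every direction satisfies*
$$\sum_ew_eU_e^2\le O(\delta^4)\Big(\sum_ew_eG_e^2/g_e+\Theta Q_0\Big).$$

*Proof.* We have $w_e\le2(\sigma_e+1/t)$, and each $j$ occurs in $2p\le2t$ indices. So it suffices to bound $\sum_e\sigma_eU_e^2$. Call $e$ *tight* if $g_e\le\delta^4$, and *loose* otherwise.

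Let $J$ be the set of loose indices with a given $j$. The corresponding rows of $C$ have a part $C_1$ in the columns $V$, a part $C_2$ in the $n+1$ columns $(U_j,X_j)$, and zeros elsewhere. The $J\times J$ block of $CH^{-1}C^\top$ is $\preceq I$. On $\ker C_2^\top$, its quadratic form is at most $\|C_1^\top y\|_2^2/\Theta$, because $H$ dominates its diagonal summand. Taking traces,
$$\sum_J\sigma_e\le n+1+\Gamma^{-1}\sum_JD_e\le n+1+4\delta^2\sum_J(\sigma_e+1/t).$$
Thus $\sum_J\sigma_e=O(n)$, and the loose indices contribute $O(n)\sum_jU_j^2$.

For the tight indices, draw a set $\mathcal T$ of $r$ rows of $C$ with probability $\det(C_{\mathcal T})^2/\det H$. By the Cauchy–Binet formula this is a probability distribution, and $\Pr[e\in\mathcal T]=\sigma_e$. Since $\det C_{\mathcal T}\ne0$, the rows in $\mathcal T$ can be matched to distinct columns along nonzero entries. A row $(i,j,\kappa)$ is matched either to one of the columns $(U_j,X_j)$ or to $V_i$. In the second case we use $U_j^2\le2V_i^2+2G_{ij}^2$. This gives
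$$\sum_{e\in\mathcal T\text{ tight}}U_e^2\le(n+1)\sum_jU_j^2+2\sum_iV_i^2+2\delta^4\sum_{e\in\mathcal T\cap E}G_e^2/g_e .$$
Take expectations, and use $\sigma_e\le2w_e$ and $\Theta\ge\delta^{-10}$. ∎

**Lemma 3.2.** *Let $\zeta$ be a balanced center.*

1. *We have $\|\Delta\|^2\asymp Q(\Delta)$ and $\|(U_e)_e\|_w=O(\delta^2)\|\Delta\|$. Each of $|V_i|$, $|U_j|$, $|A_e|/g_e$, $|G_e|/\sqrt{g_e}$ and $|S_e|$ is $O(\|\Delta\|)$.*
2. *Let $\epsilon=\|\zeta'-\zeta\|$ be below a small absolute constant. Passing from $\zeta$ to $\zeta'$ changes all slacks, all $u_j$ and the form $\nabla^2F$ by factors $1+O(\epsilon)$. The equivalence $\nabla^2F\asymp Q$ also holds at $\zeta'$.*

The proof is given in Appendix A.1.

We also need a priori bounds. Evaluate $\nabla F(\zeta)=0$ on $\zeta'-\zeta$ and use the concavity of the slacks. For a balanced center $\zeta$ and any $\zeta'$ in the domain, this yields
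$$\theta\ell(\zeta)+\sum_e\kappa_ew_e\frac{s_e(\zeta')}{s_e(\zeta)}+\Theta\sum_\varsigma\frac{\varsigma(\zeta')}{\varsigma(\zeta)}\le\theta\ell(\zeta')+O(\Theta r), \tag{3}$$
where $\varsigma$ runs over the linear slacks of $B$. By Lemma 2.1, every term on the left is nonnegative.

### 3.2. Symbolic Post-Processing

**Lemma 3.3.** *Consider a balanced state with $\theta=2^{c_1L}$ and $\Theta=\Gamma$. From a point within local distance $R^{-2}$ of its center, one can compute a solution of* (CERT) *in $\tilde O(n^2t^2)$ operations on $O(L)$-bit numbers. Its entries have bit size $O(L)$, and both families of inequalities hold with slack at least $1/\theta$.*

*Proof.* We write $M$ for quantities $2^{O(L)}$ whose constants do not depend on $c_2$. Letting $\zeta'\to0$ along the ray through $\zeta^0$ in (3) gives $\ell(\zeta)=O(\Gamma r/\theta)$. By Lemma 2.1, $v_i,u_j\le1/2$ if $c_1$ is large. Taking $\zeta'=\zeta^0$ gives $v_i,u_j,g_{ij}\ge1/M$ and $R-|\xi_{jl}|\ge R/M$.

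Put $\pi_{ij}=(w_{ij1}+2w_{ij2})/g_{ij}\le M$. In scaled coordinates, $\nabla F=0$ reads
$$\sum_j\pi_{ij}=\theta a_iv_i-\Gamma\Big(1-\frac{v_i}{2-v_i}\Big),\qquad \sum_i\pi_{ij}(1-g_{ij})=\theta b_ju_j+\Gamma n\Big(2-\frac{u_j}{1-u_j}\Big),$$
$$\sum_i\pi_{ij}\gamma_{ij}=-\Big(\frac{2\Gamma\xi_{jl}}{R^2-\xi_{jl}^2}\Big)_{l=1,\dots,n}.$$
The last vector has nonpositive inner product with $\xi_j$. Therefore
$$\sum_j\pi_{ij}\le\theta a_iv_i-1,\quad\sum_i\pi_{ij}\Big(1-\log\frac{v_i}{u_j}\Big)\ge\theta b_ju_j+1,\quad\Big\|\sum_i\pi_{ij}\gamma_{ij}\Big\|_2\le\frac MR. \tag{4}$$

Let $I_j$ be the set of $i$ for which some $\lambda\ge0$ with $\lambda_i=1$ satisfies $\sum_k\lambda_k\gamma_{kj}=0$.

- If $i\in I_j$, a basic solution has $\|\lambda\|_1\le M$. Then $g_{ij}\le\sum_k\lambda_kg_{kj}=\sum_k\lambda_k\log(v_k/u_j)\le M$, so $\pi_{ij}\ge1/M$.
- If $i\notin I_j$, Farkas' lemma gives $x$ with $\gamma_{ij}\cdot x=1$ and $\gamma_{kj}\cdot x\ge0$ for all $k$. By Cramer's rule we may take $\|x\|_2\le M$. Then (4) gives $\pi_{ij}\le M/R$.

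For large $c_2$, the threshold $R^{-1/2}$ thus identifies $I_j$.

By Lemma 3.2 we can compute multiples $\tilde\pi,\tilde u,\tilde v$ of $1/R$ within $1/R$ of $\pi,u,v$. Set $\tilde\pi_{ij}=0$ for $i\notin I_j$. Express $\sum_i\tilde\pi_{ij}\gamma_{ij}$ in a basis chosen among the $\gamma_{ij}$, $i\in I_j$, and subtract its coordinates from the corresponding $\tilde\pi_{ij}$. Exact elimination does this in $O(pn^2)$ operations for each $j$, on numbers with $O(L)$ bits. The result $\hat\pi$ satisfies $\sum_i\hat\pi_{ij}\gamma_{ij}=0$ and $|\hat\pi_{ij}-\pi_{ij}|\le M/R$. In particular $\hat\pi\ge0$.

Let $\nu_{ij}=\hat\pi_{ij}/(\theta\tilde u_j)$, and let $c_{ij}$ be $\hat\pi_{ij}/(\theta\tilde v_i)$ rounded up to a multiple of $1/R$. By (4), the inequalities in (CERT) hold with slack at least $2/\theta-M/R\ge1/\theta$. ∎

## 4. Deciding Nonnegativity via Path Following

It remains to reach the state required by Lemma 3.3. We measure changes of the weights in the mixed norm
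$$[\![h]\!]_w=\max\{\|h\|_\infty,\ \delta^{-2}\|h\|_w\},$$
and omit the subscript for the current weights.

### 4.1. Algorithm `pathsage`

**Algorithm 4.1** (`pathsage`).

**Input:** $f$ in the interior of $C_{\rm SAGE}$, and $L\ge L(f)$.
**Output:** a rational solution of (CERT).

1. Set $\mu_e\leftarrow s_e(\zeta^0)^{\kappa_e}/t$, $\theta\leftarrow2^{-L}$, $\Theta\leftarrow2^{c_3L}$ and $\tilde\zeta\leftarrow\zeta^0$.
2. While $\theta<2^{c_1L}$:
   - (a) Compute $\log\tilde w$ and $\tilde\rho$ within $\delta^6$ of $\log w$ and $\rho$ at the center.
   - (b) Put $y_e=\sinh(\delta^{-4}\tilde\rho_e)$. Choose $h$ with $[\![h]\!]_{\tilde w}\le\delta^6$ that minimizes $y\cdot h$ up to an additive error $\delta^8$. Add $h$ to $\log\mu$.
   - (c) If $\Theta>\Gamma$, lower $\log\Theta$ by $\delta^{15}/\sqrt r$. Otherwise raise $\log\theta$ by this amount. Do not overshoot $\Gamma$ or $2^{c_1L}$.
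   - (d) Move $\tilde\zeta$ within local distance $\delta^8$ of the new center.
3. Refine $\tilde\zeta$ to local accuracy $R^{-2}$ and apply Lemma 3.3.

The loop runs $\tilde O(\sqrt{nt}\,L)$ times. A minimizer in (b) is a multiple of $-(y_e/\tilde w_e)_e$ clipped to $[-\delta^6,\delta^6]$, and the multiple is found by sorting.

For the analysis, we move $(\log\mu,\log\theta,\log\Theta)$ linearly during each iteration, in unit time. Dots denote time derivatives along the exact centers.

**Lemma 4.2.** *Whenever the state is balanced and $[\![h]\!]\le2\delta^6$, we have*
$$\|\dot\zeta\|=O(\delta^8),\qquad[\![\dot w/w]\!]+[\![\dot D/D]\!]=O(\delta^6),\qquad[\![2\dot\rho-(1+\delta)h]\!]\le[\![h]\!]+O(\delta^8).$$

*Proof.* Regard $S_e$ as a linear form. The center satisfies $\theta\ell+\Theta\nabla B=\sum_e\kappa_ew_eS_e$, so
$$\nabla^2F\,\dot\zeta=\sum_e\kappa_ew_eh_eS_e-\dot\theta\,\ell-\dot\Theta\,\nabla B. \tag{5}$$
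By (2), the form $\sum_e\kappa_ew_eS_e$ has dual local norm $O(\sqrt r)$. While $\Theta$ moves, $\theta\ell=2^{-L}\ell$ has dual norm $O(1)$. While $\theta$ moves, $\Theta\nabla B=\Gamma\nabla B$ has dual norm $O(\sqrt{\Gamma r})$. By the center equation, both $\theta\ell$ and $\Theta\nabla B$ therefore always have dual norm $O(\sqrt{\Gamma r})$. So the last two terms of (5) contribute $O(\delta^{10})$ to $\|\dot\zeta\|$. The first contributes at most $\|h\|_w\le2\delta^8$.

Write $\simeq$ for equality up to a vector of mixed norm $O(\delta^8)$. By Lemma 3.2,
$$(U_e[\dot\zeta])_e\simeq0,\qquad(\kappa_eS_e[\dot\zeta])_e\simeq\Pi h,$$
where $\Pi h$ is the contribution of the first term of (5). The operator $\Pi$ is self-adjoint for $\|\cdot\|_w$. Its spectrum lies in $[0,2/3]$, because $\nabla^2F\succeq\frac32\sum_ew_e(\kappa_eS_e)^2$. Lemma 3.2 also gives $\|\Pi h\|_\infty=O(\|h\|_w)$. Hence $[\![\Pi h]\!]\le\frac23[\![h]\!]$, and
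$$\dot w/w\simeq h-\Pi h,\qquad\dot D/D\simeq h':=(1-\delta)h-(2-\delta)\Pi h .$$
The map $h\mapsto h'$ has spectrum in $[-(1+\delta)/3,\,1-\delta]$. Moreover $\|h'\|_\infty\le(1-\delta)\|h\|_\infty+O(\|h\|_w)$. Thus $[\![h']\!]\le(1-\delta+O(\delta^2))[\![h]\!]$.

Let $P$ be the entrywise square of the $E\times E$ block of $CH^{-1}C^\top$, and let $\Sigma={\rm diag}(\sigma)$. Then $P\succeq0$, $P_{ee'}\le\sigma_e\sigma_{e'}$ and $\sum_{e'}P_{ee'}\le\sigma_e$. Consequently $0\preceq\Sigma-P\preceq\Sigma$, and Cauchy–Schwarz gives $|(Px)_e|\le\sigma_e\|x\|_\sigma$. The operator
$$N=2(\Sigma+I/t)^{-1}(\Sigma-P)-I$$
therefore has norm at most $1$ for $\|\cdot\|_{\sigma+1/t}$, and satisfies $\|Nx\|_\infty\le\|x\|_\infty+2\|x\|_\sigma$. Since the state is balanced, $[\![Nx]\!]\le(1+O(\delta^2))[\![x]\!]$.

Differentiating $\sigma$ gives $\dot\sigma=(\Sigma-P)(\dot D/D-\mathbf 1\dot\Theta/\Theta)$, and $\mathbf 1\dot\Theta/\Theta\simeq0$. Hence
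$$2\dot\rho\simeq2(h-\Pi h)-(I+N)h'=(1+\delta)h-\delta\Pi h-Nh'.$$
The last two terms have total mixed norm at most $(1-\delta/3+O(\delta^2))[\![h]\!]\le[\![h]\!]$. ∎

**Lemma 4.3.** *The point $\zeta^0$ is within local distance $\delta^8$ of the first center. All states along the path are balanced, and consecutive centers have local distance $O(\delta^8)$.*

*Proof.* Initially $F$ is $\Theta/(4R^2)$-strongly convex, and $\nabla F(\zeta^0)$ does not depend on $\Theta$. So the first center is within Euclidean distance $2^{O(L)}/\Theta$, and local distance $2^{O(L)}/\sqrt\Theta$, of $\zeta^0$. There $\sigma_e\le2^{O(L)}/\Theta$. These constants do not depend on $c_3$. For large $c_3$ we obtain the first claim and $\|\rho\|_\infty\le\delta^4$.

We show that the invariant
$$\Psi:=\sum_e\cosh(\delta^{-4}\rho_e)\le8t^4\delta^{-2}$$
is preserved. It holds initially, and it implies $\|\rho\|_\infty=O(\delta^3)<\delta^2$. By continuity, it suffices to prove it up to any time before which all states are balanced.

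Consider one iteration. Lemma 4.2 applies as long as $\|\log(w/\tilde w)\|_\infty\le1$. It shows that $\log w$ and $\rho$ in fact stay within $O(\delta^6)$ of their estimates. So the mixed norms for $w$ and $\tilde w$ agree up to a factor $1+O(\delta^6)$, and
$$|\sinh(\delta^{-4}\rho_e)-y_e|=O(\delta^2)(|y_e|+1).$$
Let $Y$ be the norm of $y$ dual to $[\![\cdot]\!]_{\tilde w}$. The dual norm of $\mathbf 1$ is at most $t^2$. Lemma 4.2 now gives
$$2\delta^4\dot\Psi\le(1+\delta)\,y\cdot h+\delta^6Y+O(\delta^8)(Y+t^2)\le-\delta^7Y+O(\delta^8)(Y+t^2).$$
If $Y\ge t^2$, then $\Psi$ decreases. Otherwise, testing against unit vectors gives $|y_e|\le3t^2\delta^{-2}$. Then $\cosh(\delta^{-4}\rho_e)\le2(|y_e|+1)\le8t^2\delta^{-2}$ throughout the iteration. In both cases the invariant persists.

At a fixed point, one iteration changes $\nabla^2F$ by a factor at most $\exp(\delta^6)$. The last claim therefore follows by integrating $\|\dot\zeta\|=O(\delta^8)$ and using Lemma 3.2(2). ∎

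### 4.2. Arithmetic and Boolean Complexity

**Lemma 4.4.** *The loop of `pathsage` can be implemented deterministically with $\tilde O(nt^\omega)$ operations per iteration. It can also be implemented with amortized $\tilde O(n^2t^2)$ operations per iteration and overall success probability at least $0.99$. The refinement in Step 3 costs at most as much as $O(L)$ iterations. Numbers with $\tilde O(L)$ bits suffice throughout.*

The proof is given in Appendix A.2.

**Theorem 4.5.** *Let $f$ be a rational signomial with $t$ terms and $n<t$ variables in the interior of $C_{\rm SAGE}$, and let $L=L(f)$. Without knowledge of $\tau_{\rm sage}(f)$, one can compute a rational SAGE decomposition of $f$, certified by a solution of* (CERT) *with entries of bit size $O(L)$,*

1. *by a Las Vegas algorithm with $\tilde O((nt)^{5/2}L)$ expected arithmetic operations and $\tilde O((nt)^{5/2}L^2)$ expected bit operations;*
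2. *deterministically with $\tilde O(n^{3/2}t^{\omega+1/2}L)$ arithmetic operations and $\tilde O(n^{3/2}t^{\omega+1/2}L^2)$ bit operations.*

*Proof.* Suppose first that $L\ge L(f)$ is given. Lemmas 4.3 and 3.3 show that `pathsage` is correct. Multiplying the $\tilde O(\sqrt{nt}\,L)$ iterations by the costs in Lemma 4.4 gives the arithmetic bounds, which also cover the post-processing. Each operation takes $\tilde O(L)$ bit operations.

In general, we try $L=2,4,8,\dots$ and abort any run that exceeds its budget or meets an undefined operation. We accept an output only after checking (CERT): the linear conditions exactly, and the entropy inequalities by interval arithmetic with $O(L)$ bits. An accepted output is always correct. The slack $1/\theta$ ensures that a successful run with $L\ge L(f)$ is accepted. From that point on, each run fails with probability at most $0.01$, while doubling $L$ multiplies the cost by at most $4$, up to the logarithmic factors. Summing the costs proves the theorem. ∎

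For comparison with [MSW], note that $L=O(\tau_{\rm sage}+\tau+t\log t+t\log d)$. The term $t\log d$ also occurs in the proof there, where it is absorbed into $t\log t$.

## 5. Lower Bounds on the Bit Size

Repeated squaring is a classical source of large solutions in semidefinite programming, and O'Donnell [OD] used it for SOS proofs with constraints. We place such a recursion inside the bivariate SAGE cone.

For $0\le a\le k$, let $y_a=2^{-a^2}\exp(x_1+ax_2)$. Define
$$P_{-1}=(4y_0^2-1)^2,\qquad P_a=(y_{a+1}^2-2y_a+y_a^2)^2\quad(0\le a<k),\qquad P_k=(1-y_k^2)^2,$$
$$f_k=\sum_{a=-1}^k32^{k-a}P_a .$$
This signomial has $5k+3$ terms, degree $4k+4$ and coefficient bit size $O(k^2)$.

**Theorem 5.1.** *The signomial $f_k$ lies in the interior of $C_{\rm SAGE}$, and $\tau_{\rm sage}(f_k)\asymp2^k$ for large $k$. Every rational SAGE decomposition of $f_k$ has a coefficient of bit size $\Omega(2^k)=\Omega(L(f_k))$.*

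*Proof.* Let $\eta_0=1/2$, $\eta_{a+1}=(2\eta_a-\eta_a^2)^{1/2}$ and $\epsilon_a=1-\eta_a$. Then $\epsilon_a^2/2\le\epsilon_{a+1}\le\epsilon_a^2$, so $\log(1/\epsilon_k)\asymp2^k$. Put $Y_a=y_a/\eta_a$.

*Interior point.* For convex $\psi$, let $\langle\cdot\rangle$ be the linear functional with $\langle\exp(\gamma\cdot x)\rangle=\exp\psi(\gamma)$. Put $o_a=\frac12\langle(1-Y_a^2)^2\rangle\ge0$, so that $\langle P_{-1}\rangle=2o_0$.

Fix $0\le a<k$. The function $\varphi(i,j)=\langle Y_a^iY_{a+1}^j\rangle$ is log-convex, hence convex. Let $\chi$ be its affine interpolant at $(0,0),(4,0),(0,4)$, minus $\varphi$. On this triangle $\chi$ is concave and nonnegative, with $\chi(2,0)=o_a$ and $\chi(0,2)=o_{a+1}$. The square $P_a$ and its gradient vanish at $Y_a=Y_{a+1}=1$, so the affine part does not contribute to $\langle P_a\rangle$. Using $2\chi(1,2)\ge\chi(0,2)+\chi(2,2)$, we get
$$\langle P_a\rangle=2\eta_a\eta_{a+1}^2\big(2\chi(1,2)-\eta_a\chi(2,2)\big)-4\eta_a^2\chi(2,0)+4\eta_a^3\chi(3,0)\ge\tfrac14o_{a+1}-4o_a .$$

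Let $m=\langle1\rangle^{1/2}$ and $m_a=\langle Y_a^4\rangle^{1/2}$. Log-convexity gives $\langle Y_a^2\rangle\le mm_a$. Summing over $a$,
$$\langle f_k\rangle\ge2\sum_{a=0}^ko_a+\langle P_k\rangle\ge\sum_{a=0}^k(m-m_a)^2+(m-\eta_k^2m_k)^2 .$$
It follows that $m$ and all $m_a$ are at most $3\langle f_k\rangle^{1/2}/\epsilon_k$. By convexity, $\exp\psi(\gamma)\le9\cdot2^{4k^2}\epsilon_k^{-2}\langle f_k\rangle$ on the whole support. By (1), $f_k$ is an interior point and $\tau_{\rm sage}(f_k)=O(2^k)$.

*Distance to the boundary.* For $a<k$, let $x^{(a)}\in\mathbb R^2$ be the point where $y_a=\eta_a$ and $y_{a+1}=\eta_{a+1}$. The sequence $a^2\log2+\log\eta_a$ has second differences at least $\log2$. Hence $y_b(x^{(a)})\le\eta_b/2$ for $b\ne a,a+1$.

From now on take $\psi(\gamma)=\max_a\gamma\cdot x^{(a)}$. On each monomial of $f_k$, the functional $\langle\cdot\rangle$ then acts by substituting $\eta$ for $y$. Thus
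$$\langle f_k\rangle=(1-\eta_k^2)^2\le4\epsilon_k^2 .$$
So $f_k-5\epsilon_k^2\notin C_{\rm SAGE}$, and $\tau_{\rm sage}(f_k)=\Omega(2^k)$.

*Size of decompositions.* Consider the summand that is negative at $y_{k-1}y_k^2$. It has the form $c\,y_{k-1}y_k^2(W-1)$ with $c\ge128$. Here $W$ is a Laurent polynomial in $(y_{k-1},y_k)$ with nonnegative coefficients and exponents of size $O(k)$, and $W\ge1$ on $\mathbb R_{>0}^2$. Write $W=W_0+W_1$, where $W_0$ comes from the monomials
$$1,\quad y_{k-1}^2,\quad y_{k-1}^3,\quad y_{k-1}^4,\quad y_{k-1}^2y_k^2,\quad y_k^2,\quad y_k^4 .$$
Every other monomial contributing to $W$ contains some $y_b$ with $b\le k-2$. Its value under $\langle\cdot\rangle$ is thus at least twice its value at $x^{(k-1)}$. All summands are nonnegative under $\langle\cdot\rangle$, so ours has value at most $4\epsilon_k^2$. Therefore
$$(W-1)+W_1\le\epsilon_k^2\qquad\text{at }(\eta_{k-1},\eta_k).$$

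Put $\phi(s)=W(\exp s,\eta_k)$, $\phi_0(s)=W_0(\exp s,\eta_k)$ and $s_0=\log\eta_{k-1}$. Taylor expansion of $\phi(s_0\pm\epsilon_k)\ge1$ gives $|\phi'(s_0)|=O(k^2\epsilon_k)$. Since $W_1\le\epsilon_k^2$ at that point, the same bound holds for $|\phi_0'(s_0)|$.

The exponents of $y_{k-1}$ in $W_0$ lie in $\{-1,1,2,3\}$. Hence $\phi_0''\asymp\phi_0\asymp1$ on $[s_0,0]$. As $\epsilon_k\le\epsilon_{k-1}^2$, we obtain $\phi_0'(0)\asymp\epsilon_{k-1}$ for large $k$. Replacing $\eta_k$ by $1$ changes this value by $O(\epsilon_k)$.

So $\partial_1W_0(1,1)$ is a nonzero rational number of magnitude $2^{-\Omega(2^k)}$. It is a linear combination, with $O(k^2)$-bit factors, of seven ratios of coefficients of the summand. One of these coefficients must have bit size $\Omega(2^k)$. ∎

## 6. Conclusion and Outlook

We have obtained three improvements on the analysis of exact SAGE certification in [MSW].

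1. For a fixed number of variables, the arithmetic cost is $\tilde O(t^{5/2}L)$, and it stays subcubic in $t$ without randomness.
2. The boolean cost exceeds the arithmetic cost only by a factor $\tilde O(L)$.
3. The output bit size $O(L)$ is optimal in the worst case. For $n=2$, $\tau_{\rm sage}$ admits no bound polynomial in $t$, $d$ and $\tau$, even for inputs that are short sums of squares.

The results are asymptotic. The hidden logarithmic factors are large, and we have not implemented `pathsage`. It remains open whether the exponent $5/2$ can be lowered, and whether Theorem 5.1 has a univariate analogue.

## Appendix A

### A.1. Proof of Lemma 3.2

Both $\|\Delta\|^2$ and $Q(\Delta)$ dominate, up to a constant, the bracket in Lemma 3.1. Since $S_e=A_e/g_e+U_e$, that lemma gives $\|\Delta\|^2\asymp Q(\Delta)$ and the bound on $\|(U_e)_e\|_w$.

Next, $H\preceq O(1)\,Q$ and $D_em_em_e^\top\preceq\sigma_eH$, while $D_e\ge\sigma_eg_e^{-\kappa_e}/4$. Taking $\kappa_e=1$ bounds $G_e^2/g_e$, and taking $\kappa_e=2$ bounds $A_e^2/g_e^2$. The form $Q_0$ bounds $V_i$ and $U_j$. This proves the first claim.

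For the second claim, let $\Delta^*=\zeta'-\zeta$, and mark its scaled coordinates at $\zeta$ by a star. The linear slacks and the $u_j$ change by factors $1+O(\epsilon)$, since $\Theta\ge1$. For any direction $\Delta$, the value of $G_{ij}$ at $\zeta'$ is
$$G'_{ij}=\frac{G_{ij}}{1+V_i^*}-\frac{U_jG_{ij}^*}{(1+V_i^*)(1+U_j^*)}=G_{ij}+O(\epsilon)\big(|G_{ij}|+\sqrt{g_{ij}}\,|U_j|\big),$$
by the first claim. The same estimate holds along the whole segment from $\zeta$ to $\zeta'$.

Integrating $\nabla^2s_e[\Delta,\Delta^*]=-u_eG_e[\Delta]G_e[\Delta^*]$ along this segment shows that $\nabla s_e[\Delta]$ changes by
$$O(\epsilon)\,s_e\big(|G_e|/\sqrt{g_e}+|U_e|\big).$$
Taking $\Delta=\Delta^*$ and integrating again shows that $s_e$, and hence $g_e$ and $w_e$, change by factors $1+O(\epsilon)$. Consequently $S_e$ and $G_e/\sqrt{g_e}$ change by $O(\epsilon)(|S_e|+|G_e|/\sqrt{g_e}+|U_e|)$. By (2) and the bound on $\|(U_e)_e\|_w$, the local norm of $\Delta$ changes by $O(\epsilon)\|\Delta\|$.

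Finally, the inequality of Lemma 3.1 holds for all vectors $(V,U,X)$, and its coefficients change only by constant factors. So it remains valid at $\zeta'$, and so does $\nabla^2F\asymp Q$. ∎

### A.2. Proof of Lemma 4.4

**Recentering.** Suppose that we can solve systems in a matrix $\bar Q\asymp Q$, taken at the current or the previous center. Convert it to the coordinates $\zeta$ using the scaling at $\tilde\zeta$. By Lemmas 3.2 and 4.3, $\bar Q\asymp\nabla^2F$ on a local ball of constant radius around the target center, and $\tilde\zeta$ is at distance $O(\delta^8)$ from that center.

For a small constant $c$, the map $\zeta\mapsto\zeta-c\,\bar Q^{-1}\nabla F(\zeta)$ therefore reduces the $\bar Q$-distance to the center by a constant factor. Accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ solves and gradients, and a gradient costs $\tilde O(nt^2)$. In the loop we take $\epsilon=(tL)^{-c_4}$ for a large constant $c_4$. The coefficients of $H$ and $Q$ are then known to relative accuracy $O(\epsilon)$. In Step 3 we take $\epsilon=R^{-2}$.

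**Deterministic implementation.** Both $H$ and $Q$ have the form $K=\sum_ek_em_em_e^\top$, where the index set now also includes the $r$ unit vectors. No $m_e$ meets two different blocks $(U_j,X_j)$. So $K$ consists of a diagonal block for $V$, of $q$ diagonal blocks of order $n+1$, and of $q$ coupling blocks of size $p\times(n+1)$.

Forming these blocks and eliminating the $(U_j,X_j)$ costs $O(t^2n^{\omega-1}+nt^\omega)=O(nt^\omega)$. This includes inverting the $p\times p$ Schur complement. Each solve then costs $O(nt^2)$. Within the bound $O(nt^\omega)$, block inversion also gives the diagonal and coupling blocks of $K^{-1}$. These determine all $\sigma_e$, at a cost of $O(tn^{\omega-1})$ for each $j$. The full inverse costs $O(n^2t^\omega)$.

**Sampled matrices.** Let $\lambda_e=1$ for the unit vectors. For $e=(i,j,\kappa)$, let $\lambda_e=w_e$ if $K=H$, and $\lambda_e=w_{ij1}+w_{ij2}$ if $K=Q$. Lemmas 3.2 and 4.2, together with $r(\dot\Theta/\Theta)^2\le1$, give
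$$k_em_em_e^\top\preceq O(\lambda_e)K,\qquad\sum_e\lambda_e\big((\dot k_e/k_e)^2+(\dot\lambda_e/\lambda_e)^2\big)=O(1) \tag{6}$$
almost everywhere along the path. For $K=Q$ we use here that $\dot g_e=A_e[\dot\zeta]$ and $\dot\lambda_e^2/\lambda_e\le\sum_\kappa\dot w_{ij\kappa}^2/w_{ij\kappa}$.

Assume for now that we have estimates of $\log k_e$ and $\log\lambda_e$ within $\delta^6$, and that these estimates and the path are independent of the samples below. Split the run into epochs of $T=\lceil t^{2/5}\rceil$ iterations. At the start of an epoch, keep each term with probability about $\min\{1,\Lambda\lambda_e\}$ and divide it by this probability. Here $\Lambda$ is a large multiple of $\log(tL)$. Invert the sampled matrix $K_0$ explicitly, at an amortized cost of $O(n^2t^\omega/T)=O(n^2t^2)$.

Call $e$ *stale* once one of its two estimates has moved by more than $1$ during the epoch. Then the true $\log k_e$ or $\log\lambda_e$ has moved by $1/2$. Up to the first time this happens, $e$ contributes $\Omega(\lambda_e^0/T)$ to the integral of the sum in (6), by Cauchy–Schwarz. Here $\lambda^0$ denotes the value at the start of the epoch. Hence $\sum_{\rm stale}\lambda_e^0=O(T^2)$. Moreover, (6) gives $\|\sqrt\lambda-\sqrt{\lambda^0}\|_2=O(T)$, so $\sum_{\rm stale}\lambda_e=O(T^2)$ as well.

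In each iteration, remove the stale terms from $K_0$ and sample them afresh with their current values. The resulting matrix $K_1$ has expectation $\asymp K$. By (6) and [Tr], $K_1\asymp K$ with high probability. Also with high probability, $K_1=K_0+WZW^\top$, where $Z$ is diagonal and $W$ has $\tilde O(T^2)$ columns with $O(n)$ nonzero entries each.

Forming and inverting $I+ZW^\top K_0^{-1}W$ costs $\tilde O(n^2T^4+T^{2\omega})=\tilde O(n^2t^2)$. The Woodbury identity then solves systems in $K_1$ within $\tilde O(n^2t^2)$ operations.

**Leverage scores.** Following [SS], we estimate $\sigma_e$ by the mean of $D_e(m_e^\top H^{-1}C^\top\chi)^2$ over $O(\delta^{-12}\log(tL))$ fresh sign vectors $\chi$. By [Ac], all relative errors are at most $\delta^6/4$ with high probability. Richardson iteration, preconditioned by $K_1$, computes these means to any inverse polynomial additive accuracy with $\tilde O(1)$ solves. This suffices for $\rho$, since $\sigma_e+1/t\ge1/t$.

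**Independence.** We use randomly shifted rounding, as in [SaZ]. Before they steer Step 2(b) or the sampling, the estimates of $\log w_e$, $\rho_e$, $\log k_e$ and $\log\lambda_e$ are rounded to a grid of mesh $\delta^6/2$ with a fresh random shift.

Consider the ideal run, which uses the same signs and shifts but exact centers and exact solves. It does not depend on the sampled matrices, so the analysis above applies to it. Only polynomially many numbers in $tL$ are rounded. With high probability, all ideal values therefore stay an inverse polynomial distance away from the rounding boundaries. For large $c_4$, the computed values then round to the same grid points. By induction, the actual run visits the states of the ideal run. A union bound gives success probability at least $0.99$.

**Precision.** By (3) with $\zeta'=\zeta^0$, all slacks along the path lie between $2^{-O(L)}$ and $2^{O(L)}$. So do the $u_j$, $\mu_e$ and $k_e$. The unit vectors are always kept in the samples. Thus all the positive definite matrices above, and their inverses, have norm $2^{O(L)}$.

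The same holds for $I+ZW^\top K_0^{-1}W$, whose inverse is $I-ZW^\top K_1^{-1}W$. We invert it through its normal equations. Recursive block inversion of a positive definite matrix with condition number $2^{O(L)}$ loses only $\tilde O(L)$ bits [DDH]. Exponentials, logarithms and square roots cost $\tilde O(1)$ operations at this precision [Br].

Every step tolerates errors $2^{-O(L)}$, for a large enough constant. These errors do not accumulate, because the stored parameters define the state and recentering is a contraction. Hence $\tilde O(L)$ bits suffice. ∎
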